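# Solvability and Minimal Input Growth for Scale-Free δ-Level Coherent Output Synchronization of Stabilizable and Detectable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which identical, stabilizable and detectable linear agents admit scale-free δ-level coherent output synchronization under bounded disturbances of unknown size. The directed graph is fixed but arbitrary, and measurements are free of noise. If input growth is unrestricted, the problem is solvable exactly when a normal-rank condition holds, and a noncollaborative protocol suffices. For minimum-phase agents this protocol has bounded inputs and internal states, with no further assumption on relative degree, invertibility or matching.

For general agents, a subset of the invariant zeros, which we call critical, determines the least possible exponential growth rate of the inputs. This rate is attained by a noncollaborative protocol with local oscillators that start in phase, and a centralized output feedback cannot lower it. If there are no critical zeros, the inputs are bounded, even for unstable non-minimum-phase agents. If all critical zeros are imaginary, we obtain polynomial growth and leave boundedness open.

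## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is called scale-free, or fully distributed, if its design uses neither the graph nor the number of agents. Adaptive protocols of this kind for directed graphs were given in [3] for full-state coupling, and in [4] for output feedback with exchange of observer states. Such an exchange can be avoided when the agents admit an unknown input observer [5]. Weakly non-minimum-phase agents without exchange of controller states were studied in [6].

The problem of δ-level coherent synchronization was introduced in [2] for full-state coupling and matched disturbances. It requires each agent's weighted disagreement with its neighbors to remain eventually below a prescribed δ, whatever the size of the bounded disturbances. The work closest to ours is that of Stoorvogel, Saberi and Nojavanzadeh [1], who solve the output version for two classes of stabilizable agents:

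- *Noncollaborative protocols* [1, Theorem 1]: the agents are detectable, minimum-phase, left-invertible and of relative degree one, and the disturbances are matched.
- *Collaborative protocols* [1, Theorems 2 and 3]: the agents are observable, minimum-phase and right-invertible, and protocol states are sent over the network.

These conditions are sufficient only. They do not show whether the additional communication is ever needed, or what is possible for non-minimum-phase agents. For stabilizable and detectable agents we make three contributions.

1. We prove that the problem is solvable if and only if the rank condition (6) holds. The protocol is noncollaborative, smooth and time-invariant, and its initial state is arbitrary. For minimum-phase agents, including both classes above, its inputs and internal states are bounded.
2. For non-minimum-phase agents the inputs of that protocol may grow exponentially. We give a second noncollaborative protocol, whose input growth is governed by the critical zeros alone. Its inputs are bounded when there are no critical zeros. It uses the disturbance matrix, and local oscillators that start in phase.
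3. We prove that no output feedback achieves a smaller exponential growth rate, even if it is nonlinear, centralized and designed for the given graph. Collaboration therefore improves neither solvability nor this rate.

Several ingredients are known. Dead-zone adaptation comes from λ-tracking [7] and from [1, 2]. The form of our gain and of our network Lyapunov function comes from [4]. Treating the neighbors' inputs as unknown inputs follows [1, 5], and backstepping with nonlinear damping is standard [8]. The use of time variation to overcome decentralized information constraints goes back to [9]. Zero-cancellation conditions are classical in linear almost disturbance decoupling for a single plant [10, 11].

The main new step is to split the inputs into two groups. The first rejects the disturbances and is always active. The second is switched off briefly in each period, which makes the relative state detectable without knowledge of the neighbors' inputs.

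### Preliminaries on graphs and transfer matrices

A weighted directed graph on $N$ nodes has weights $a_{ij}\ge 0$ with $a_{ii}=0$. Its Laplacian $L=[\ell_{ij}]$ is given by $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\neq j$. A basic bi-component is a strongly connected component with no incoming edge. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Omitting the agent index denotes the stacked vector.

Let $\mathcal S$ be the ring of proper real rational functions with all poles in $\operatorname{Re}s<0$. A square matrix over $\mathcal S$ is *unimodular* if its inverse is also over $\mathcal S$. Every matrix $G$ over $\mathcal S$ has a Smith form [12]

$$
G=R_1\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}R_2, \tag{1}
$$

where $R_1,R_2$ are unimodular and $\Sigma$ is diagonal with nonzero diagonal entries in $\mathcal S$. We write $\operatorname{col}G$ for the column space over $\mathbb R(s)$, and $Gu$ for the zero-state response to a signal $u$. A pole or zero is *unstable* if its real part is nonnegative. A *transient* is an output of an autonomous, asymptotically stable, linear time-invariant system. Matrix blocks may be empty.

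## 2 Problem formulation

The agents and their measurements are

$$
\dot x_i=Ax_i+Bu_i+Ew_i,\qquad y_i=Cx_i\in\mathbb R^p,\qquad \zeta_i=\sum_{j=1}^N\ell_{ij}y_j, \tag{2}
$$

for $i=1,\dots,N$. Solutions are understood in the sense of Carathéodory, with locally integrable inputs. The following assumption holds throughout.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and each $w_i$ is measurable and bounded. No bound on $w_i$ is known.

**Definition 1.** A closed loop achieves *δ-level coherent output synchronization* if the following holds for all initial states of the agents and all bounded disturbances. Every solution on an interval $[0,t_0]$, $t_0\ge0$, extends to $[0,\infty)$. For every solution on $[0,\infty)$ there is a $T$ such that $\|\zeta_i(t)\|\le\delta$ for all $t>T$ and all $i$.

As in the proofs of [1], $T$ may depend on the solution.

**Problem 1 (noncollaborative).** Given only the agent model and $\delta>0$, find a protocol

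$$
\dot x_{i,c}=f(x_{i,c},\zeta_i),\qquad u_i=g(x_{i,c},\zeta_i)
$$

that achieves δ-level coherent output synchronization for every $N$ and every graph.

**Problem 2 (collaborative).** Solve the same problem when $f$ and $g$ may also depend on $\sum_j\ell_{ij}x_{j,c}$.

The collaborative problem in [1] also bounds an output of the exchanged signal. We omit that requirement, since our protocols exchange nothing and our impossibility results hold without it. Each theorem specifies the initial protocol states that it allows.

To describe the solvability conditions, choose $H$ such that $A_H=A+HC$ is Hurwitz, and put

$$
M=I+C(sI-A_H)^{-1}H,\qquad G_u=C(sI-A_H)^{-1}B,\qquad G_w=C(sI-A_H)^{-1}E. \tag{3}
$$

Writing $\dot x_i=A_Hx_i-Hy_i+Bu_i+Ew_i$ gives

$$
My_i=G_uu_i+G_ww_i+Ce^{A_Ht}x_i(0). \tag{4}
$$

Stabilizability implies that

$$
\begin{pmatrix}M(\lambda)&G_u(\lambda)\end{pmatrix}\text{ has full row rank for }\operatorname{Re}\lambda\ge0. \tag{5}
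$$

Indeed, if a row $m$ annihilates this matrix, then $m'=mC(\lambda I-A_H)^{-1}$ satisfies $m=-m'H$, $m'B=0$ and $m'(\lambda I-A)=0$. Hence $m'=0$ and $m=0$.

For $\operatorname{Re}\lambda\ge0$, the Rosenbrock matrix of $(A,B,C)$ has rank $\dim x_i+\operatorname{rank}G_u(\lambda)$. The unstable invariant zeros are therefore the points of this half plane at which $G_u$ loses rank. The agent is *minimum-phase* if there are none.

Our rank condition, over $\mathbb R(s)$, is

$$
\operatorname{rank}\,C(sI-A)^{-1}\begin{pmatrix}B&E\end{pmatrix}=\operatorname{rank}\,C(sI-A)^{-1}B. \tag{6}
$$

Since $MC(sI-A)^{-1}=C(sI-A_H)^{-1}$, it is equivalent to $\operatorname{col}G_w\subset\operatorname{col}G_u$.

**Definition 2.** Let (6) hold. A point $\lambda$ with $\operatorname{Re}\lambda\ge0$ is a *critical zero* if, for some $v\in\mathcal S^p\cap\operatorname{col}G_w$, every rational solution $x$ of $G_ux=v$ has a pole at $\lambda$. We denote the set of critical zeros by $\mathcal Z$ and put

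$$
\gamma^*=\max\big(\{0\}\cup\{\operatorname{Re}\lambda:\lambda\in\mathcal Z\}\big).
$$

Replacing $H$ by $H'$ multiplies (3) on the left by the unimodular matrix $I+C(sI-A_{H'})^{-1}(H'-H)$, so $\mathcal Z$ depends only on $(A,B,C,E)$. Lemma 1 below shows that critical zeros are invariant zeros and gives a way to compute them.

**Definition 3.** The *growth rate* of an input $u$ is $\inf\{\gamma\ge0:e^{-\gamma t}u\in L_1[0,\infty)\}$, where $\inf\emptyset=\infty$.

## 3 Noncollaborative protocol design

In this section we add one assumption.

**Assumption 2.** The rank condition (6) holds.

**Remark 1.** Condition (6) holds if $\operatorname{Im}E\subset\operatorname{Im}B$. It also holds for every $E$ if $(A,B,C)$ is right-invertible. Each of the two classes in [1] therefore satisfies it.

If $G_u=0$, then $G_w=0$ and $M$ is unimodular by (5). By (4) all outputs then tend to zero under $u_i=0$. We may thus assume $G_u\ne0$.

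The design has two versions, obtained by choosing $G=G_u$ or $G=G_w$ in Step 1.

---

**Step 1: precompensator.** Let $R_1,\Sigma,R_2$ be the factors in the Smith form (1) of $G_u$, and put

$$
G_u^\dagger=R_2^{-1}\begin{pmatrix}\Sigma^{-1}&0\\0&0\end{pmatrix}R_1^{-1}.
$$

Let $q=\operatorname{rank}G$. Choose a unimodular $W=(W_a\ \ W_b)$ such that the $q$ columns of $W_a$ span $\operatorname{col}G$. The left factor of a Smith form of $G$ has this property. Define

$$
X=G_u^\dagger W_a,\qquad \begin{pmatrix}G_a\\G_b\end{pmatrix}=W^{-1}G_u,
$$

where $G_a$ has $q$ rows. Let $R_3,\Sigma_b,R_4$ be the factors in a Smith form of $G_b$. Since $G_b$ is strictly proper, the diagonal entries of $\Sigma_b$ have relative degrees $d_1,\dots,d_k\ge1$, where $k=\operatorname{rank}G_b$. Put

$$
\Lambda=\operatorname{diag}\big((s+1)^{d_j-1}\big),\qquad Y=R_4^{-1}\begin{pmatrix}\Lambda\\0\end{pmatrix},\qquad U=\begin{pmatrix}\dfrac{X}{s+1}&\ Y-XG_aY\end{pmatrix}.
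$$

Choose $r\ge1$ such that $U_0=U/(s+1)^r$ is proper, and let $(A_p,B_p,C_p,D_p)$ be a minimal realization of $U_0$.

**Step 2: design model.** The matrix

$$
\bar G=\begin{pmatrix}\dfrac{W_a}{s+1}&\ W_bG_bY\end{pmatrix}
$$

is stable and strictly proper. Take a minimal realization

$$
\begin{pmatrix}I-M&\bar G\end{pmatrix}=\bar C(sI-A_0)^{-1}\begin{pmatrix}\bar H&\bar B\end{pmatrix}.
$$

Then $A_0$ is Hurwitz. Put $\bar A=A_0+\bar H\bar C$ and split $\bar B=(B_a\ \ B_b)$ into $q$ and $k$ columns. Lemma 2 shows that $(\bar A,\bar B)$ is stabilizable and $\bar C\bar B$ is injective.

**Step 3: periodic weight.** Let $P_0>0$ solve

$$
\bar A^{\mathsf T}P_0+P_0\bar A-P_0\bar B\bar B^{\mathsf T}P_0+I=0.
$$

Choose $\kappa_0>0$ and $\kappa_1\ge0$ with $\kappa_0P_0\le I$ and $P_0B_bB_b^{\mathsf T}P_0\le\kappa_1P_0$, taking $\kappa_1=0$ if $k=0$. Choose smooth 1-periodic functions $\chi,\psi:\mathbb R\to[0,1]$ such that $\psi$ vanishes on some open interval and

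$$
\psi\chi=\chi,\qquad \kappa:=\kappa_0-\kappa_1\int_0^1(1-\chi^2)\,dt>0.
$$

This is possible with $\chi=1$ outside a short interval in each period. The equation $\dot\beta=[\kappa_0-\kappa-\kappa_1(1-\chi^2)]\beta$ has a periodic solution $\beta\ge1$, because its coefficient has mean zero. Define

$$
P=\beta P_0,\qquad \Theta=\operatorname{diag}(I_q,\chi I_k),\qquad B_\chi=\bar B\Theta.
$$

**Step 4: observer gains.** Let $\binom{J_a}{J_b}$ be a left inverse of $\bar C\bar B$, split into $q$ and $k$ rows, and put

$$
J=B_aJ_a+\psi B_bJ_b,\qquad F=(I-J\bar C)\bar A.
$$

Lemma 3 constructs a smooth 1-periodic $K$ for which $\dot e=(F+K\bar C)e$ is exponentially stable.

**Step 5: protocol.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\delta^2/4]$ and equal to $1$ on $[\delta^2/2,\infty)$. The observer and the adaptive gain are

$$
\begin{aligned}
\hat\xi_i&=z_i+J\zeta_i, &\dot z_i&=F\hat\xi_i-\dot J\zeta_i+K(\bar C\hat\xi_i-\zeta_i),\\
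\dot\rho_i&=\varphi(\|\zeta_i\|^2), & V_i&=\hat\xi_i^{\mathsf T}P\hat\xi_i,\\
g_i&=\sqrt{1+\rho_i^2}+V_i,\qquad & \nu_i&=g_iB_\chi^{\mathsf T}P\hat\xi_i .
\end{aligned} \tag{7}
$$

We write all periodic coefficients as smooth functions of $o=(\cos2\pi t,\sin2\pi t)$, which each agent generates with its own linear oscillator. Then $-\nu_i=\alpha_0(\sigma_i)$ for a smooth function $\alpha_0$ of $\sigma_i=(\hat\xi_i,\rho_i,o)$. Let $\alpha_r$ be obtained from $\alpha_0$ by the recursion (18) in the appendix, and set

$$
\begin{aligned}
\dot\theta_{i,l}&=\theta_{i,l+1}\quad(l<r), & \dot\theta_{i,r}&=\alpha_r(\sigma_i,\theta_{i,1},\dots,\theta_{i,r}),\\
v_i&=\Theta\theta_{i,1}, & \tilde v_i&=(\tfrac d{dt}+1)^rv_i,\\
\dot x_{p,i}&=A_px_{p,i}+B_p\tilde v_i,\qquad & u_i&=C_px_{p,i}+D_p\tilde v_i .
\end{aligned} \tag{8}
$$

---

By Leibniz's rule and the first line of (8), $\tilde v_i$ is a smooth function of $\sigma_i,\theta_{i,1},\dots,\theta_{i,r}$. No measurement is differentiated, and the protocol has the form required in Problem 1. For $G=G_u$ we have $G_b=0$ and $k=0$. All coefficients are then constant, and the oscillator is omitted.

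We call the closed loop *internally bounded* if, along every solution, the inputs $u_i$, the protocol states and the relative states $\sum_j\ell_{ij}x_j$ are bounded.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta>0$. Protocol (7)–(8) with $G=G_u$ depends only on $(A,B,C)$ and $\delta$. It solves Problem 1 for arbitrary initial protocol states, and every $\rho_i$ converges. If the agents are minimum-phase, the closed loop is internally bounded.*

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\delta>0$. Consider protocol (7)–(8) with $G=G_w$, where all oscillators start at $(1,0)$ and all other initial states are arbitrary. It solves Problem 1, and every $\rho_i$ converges. Along each solution there is a constant $c$ such that*

$$
\|u_i(t)\|\le c\,(1+t)^{n_p}e^{\gamma^*t},\qquad n_p=\dim x_{p,i}. \tag{9}
$$

*If $\mathcal Z=\emptyset$, the closed loop is internally bounded.*

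We prove the two theorems together, using four lemmas.

**Lemma 1.** *We have $G_uX=W_a$ and $G_uU=\bar G$. Every unstable pole of $U$ is a pole of $X$, and every unstable pole of $X$ is an invariant zero of $(A,B,C)$. For $G=G_w$, the set of unstable poles of $X$ equals $\mathcal Z$.*

*Proof.* The columns of $W_a$ lie in $\operatorname{col}G_u$, and $G_uG_u^\dagger G_u=G_u$. Hence $G_uX=W_a$. Together with $G_u=W_aG_a+W_bG_b$, this gives $G_uU=\bar G$. The matrices $Y$ and $G_a$ have no unstable poles, and the unstable poles of $G_u^\dagger$ are the unstable points where $\Sigma$ is singular. This proves the second assertion.

Let $G=G_w$. Since $W$ is unimodular, $\mathcal S^p\cap\operatorname{col}G_w=W_a\mathcal S^q$. For $v_0\in\mathcal S^q$, the vector $Xv_0$ solves $G_ux=W_av_0$, so every critical zero is a pole of $X$.

Conversely, let $v$ be a column of $W_a$ such that $G_u^\dagger v$ has an unstable pole $\lambda$. If $G_ux=v$, then $G_u^\dagger v=(G_u^\dagger G_u)x$. The matrix $G_u^\dagger G_u=R_2^{-1}\operatorname{diag}(I,0)R_2$ is over $\mathcal S$, so $x$ has a pole at $\lambda$. ∎

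**Lemma 2.** *The design model has the following properties.*

1. *$\bar C\bar B$ is injective and $(\bar A,\bar B)$ is stabilizable.*
2. *If $\operatorname{Re}\lambda\ge0$, $(\lambda I-\bar A)x\in\operatorname{Im}B_a$ and $\bar Cx=0$, then $x=0$.*
3. *Along every closed-loop solution there are signals $\bar x_i$, transients $\tau_i$ and bounded signals $\omega_i$ such that*

$$
\dot{\bar x}_i=\bar A\bar x_i+B_\chi(\theta_{i,1}+\omega_i)+\bar H\tau_i,\qquad y_i=\bar C\bar x_i+\tau_i. \tag{10}
$$

*Proof.* 1. We have $G_bY=R_3\binom{\Sigma_b\Lambda}{0}$, and the diagonal entries of $\Sigma_b\Lambda$ have relative degree one. Unimodular matrices are invertible at infinity, so $\bar C\bar B=\lim_{s\to\infty}s\bar G(s)$ is injective.

Let $\operatorname{Re}\lambda\ge0$. Since $\Lambda(\lambda)$ is invertible, $(G_bY)(\lambda)$ and $G_b(\lambda)$ have the same image. Hence $\operatorname{Im}\bar G(\lambda)\supset\operatorname{Im}G_u(\lambda)$, and $(M(\lambda)\ \ \bar G(\lambda))$ has full row rank by (5).

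Suppose $m'(\lambda I-\bar A)=0$ and $m'\bar B=0$, and put $m=m'\bar H$. Then $m'=m\bar C(\lambda I-A_0)^{-1}$. It follows that $mM(\lambda)=m-m'\bar H=0$ and $m\bar G(\lambda)=m'\bar B=0$. Thus $m=0$ and $m'=0$, which proves stabilizability.

2. The hypotheses give $(\lambda I-A_0)x=B_av$ for some $v$. Therefore $0=\bar Cx=W_a(\lambda)v/(\lambda+1)$. Since $W(\lambda)$ is invertible, $v=0$ and $x=0$.

3. Let $u^{\rm f}$ be the free response of the precompensator from $x_{p,i}(0)$. We first show that $G_uu^{\rm f}$ is a transient. Apply a stabilizing state feedback to the controllable pair $(A_p,B_p)$, starting from that state. This produces a transient input $\tilde v^0$ and a transient output $u^0=u^{\rm f}+U_0\tilde v^0$. Since $G_uU_0=\bar G/(s+1)^r$ is stable, $G_uu^{\rm f}=G_uu^0-(G_uU_0)\tilde v^0$ is a transient.

The signal $(s+1)^{-r}\tilde v_i-v_i$ is a transient as well. Hence $G_uu_i-\bar Gv_i$ is a transient.

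Since $\operatorname{col}G_w\subset\operatorname{col}W_a$ and $W$ is unimodular, $G_w=W_aG_0$ with $G_0$ stable and strictly proper. The signal

$$
\omega_i=\begin{pmatrix}[(s+1)G_0]w_i\\0\end{pmatrix}
$$

is bounded and satisfies $\bar G\omega_i=G_ww_i$ and $\Theta\omega_i=\omega_i$. By (4), $My_i=\bar G(v_i+\omega_i)+\tau_i$ for a transient $\tau_i$. Define

$$
\dot{\bar x}_i=A_0\bar x_i+\bar Hy_i+\bar B(v_i+\omega_i),\qquad \bar x_i(0)=0.
$$

Then $\bar C\bar x_i=(I-M)y_i+\bar G(v_i+\omega_i)=y_i-\tau_i$, and (10) follows. ∎

Put $\xi_i=\sum_j\ell_{ij}\bar x_j$, $\tilde\tau_i=\sum_j\ell_{ij}\tau_j$ and $e_i=\hat\xi_i-\xi_i$. Then $\zeta_i=\bar C\xi_i+\tilde\tau_i$.

**Lemma 3.** *The gain $K$ in Step 4 exists, and it can be chosen constant if $k=0$. For every closed-loop solution there are $a,c>0$ such that $\|e_i(t)\|+\|\dot e_i(t)\|\le ce^{-at}$ on its interval of existence.*

*Proof.* Put $F_0=(I-B_aJ_a\bar C)\bar A$. Since $J_b\bar CB_a=0$, we have

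$$
F(t)=(I-\psi(t)B_bJ_b\bar C)F_0.
$$

Let $\mathcal N$ be the unobservable subspace of $(\bar C,F_0)$. On $\mathcal N$ we have $\bar CF_0=0$, so $F(t)=F_0$ there. An eigenvector $x$ of $F_0|_{\mathcal N}$ with eigenvalue $\lambda$ satisfies $(\lambda I-\bar A)x\in\operatorname{Im}B_a$ and $\bar Cx=0$. By Lemma 2, $F_0|_{\mathcal N}$ is Hurwitz. In a fixed basis adapted to $\mathcal N$,

$$
F(t)=\begin{pmatrix}F_0|_{\mathcal N}&*\\0&F_1(t)\end{pmatrix},\qquad \bar C=\begin{pmatrix}0&C_1\end{pmatrix}.
$$

On the intervals where $\psi=0$, the pair $(C_1,F_1)$ is constant and observable. Let $\Phi$ be the transition matrix of $F_1$, take $\mu>\sup_t\|F_1(t)\|$, and put

$$
\Pi(t)=\int_{-\infty}^te^{-2\mu(t-t')}\Phi(t',t)^{\mathsf T}C_1^{\mathsf T}C_1\Phi(t',t)\,dt'.
$$

This matrix is smooth and periodic, and it is constant if $k=0$. Observability on the intervals just mentioned makes it positive definite. It satisfies

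$$
\dot\Pi=C_1^{\mathsf T}C_1-2\mu\Pi-F_1^{\mathsf T}\Pi-\Pi F_1.
$$

With $K_1=-\Pi^{-1}C_1^{\mathsf T}$, solutions of $\dot e=(F_1+K_1C_1)e$ obey $\frac d{dt}(e^{\mathsf T}\Pi e)\le-2\mu e^{\mathsf T}\Pi e$. By the triangular structure, $K=\binom0{K_1}$ has the required property.

Next, $J\bar CB_a=B_a$ and $J\bar CB_b=\psi B_b$. Since $\psi\chi=\chi$, we get $(I-J\bar C)B_\chi=0$. Equations (10) and (7) now give

$$
\dot\xi_i=F\xi_i+J\bar C\dot\xi_i+(I-J\bar C)\bar H\tilde\tau_i,\qquad
\dot{\hat\xi}_i=F\hat\xi_i+J\dot\zeta_i+K(\bar C\hat\xi_i-\zeta_i).
$$

Subtracting, we find

$$
\dot e_i=(F+K\bar C)e_i+J\dot{\tilde\tau}_i-\big[K+(I-J\bar C)\bar H\big]\tilde\tau_i.
$$

This is an exponentially stable system with bounded coefficients and exponentially decaying forcing, which proves the estimate. ∎

**Lemma 4.** *On the maximal interval of existence of any closed-loop solution, the signals $\hat\xi_i$ and $\theta_{i,l}$ and the gains $\rho_i$ are bounded.*

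*Proof.* In this proof $c$ denotes constants that may depend on the graph and the solution, but not on $t$. By Step 3 and $\beta\le\beta^2$,

$$
\dot P+\bar A^{\mathsf T}P+P\bar A\le-\kappa P+\beta P_0B_\chi B_\chi^{\mathsf T}P_0\le-\kappa P+PB_\chi B_\chi^{\mathsf T}P. \tag{11}
$$

Put $\eta_i=\theta_{i,1}+\nu_i$ and $\varepsilon_i=\dot e_i-\bar Ae_i+\bar H\tilde\tau_i$. By (10) and Lemma 3, for some $a>0$,

$$
\dot{\hat\xi}_i=\bar A\hat\xi_i+B_\chi\sum_j\ell_{ij}(-\nu_j+\eta_j+\omega_j)+\varepsilon_i,\qquad \|e_i\|+\|\varepsilon_i\|\le ce^{-at}. \tag{12}
$$

Take $D=\operatorname{diag}(h_i)$ and $\mu_L$ from Lemma 5 in the appendix, and define

$$
\Omega=\sum_ih_i\Big(\sqrt{1+\rho_i^2}\;V_i+\tfrac12V_i^2\Big).
$$

Then $\|\hat\xi\|^4\le c\Omega$ and $\Omega\le\sum_ih_ig_iV_i$. Since $0\le\dot\rho_i\le1$, we have $\dot\Omega\le\sum_ih_i(g_i\dot V_i+V_i)$. From (11) and (12),

$$
g_i\dot V_i\le-\kappa g_iV_i+\nu_i^{\mathsf T}B_\chi^{\mathsf T}P\hat\xi_i+2\nu_i^{\mathsf T}\sum_j\ell_{ij}(-\nu_j+\eta_j+\omega_j)+2g_i\hat\xi_i^{\mathsf T}P\varepsilon_i.
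$$

The last term is at most $\frac\kappa2g_iV_i+cg_i\|\varepsilon_i\|^2$. Therefore

$$
\dot\Omega\le-\tfrac\kappa2\Omega-2\nu^{\mathsf T}(DL\otimes I)\nu+c\|\nu\|\big(\|\hat\xi\|+\|\eta\|+1\big)+c\|\hat\xi\|^2+c\sum_ig_i\|\varepsilon_i\|^2. \tag{13}
$$

Write $\nu=\nu'+\nu''$, where

$$
\nu_i'=g_i\sum_j\ell_{ij}B_\chi^{\mathsf T}P\bar x_j,\qquad \nu_i''=g_iB_\chi^{\mathsf T}Pe_i.
$$

Lemma 5 applies to each coordinate of $\nu'$, with $\Gamma=\operatorname{diag}(g_i)$. Combined with Young's inequality, it gives

$$
\nu^{\mathsf T}(DL\otimes I)\nu\ge\tfrac{\mu_L}2\|\nu'\|^2-c\|\nu''\|^2\ge\tfrac{\mu_L}4\|\nu\|^2-c\|\nu''\|^2.
$$

Since $|\rho_i(t)|\le|\rho_i(0)|+t$, we have $g_i\le g_i^2\le c((1+t)^2+\Omega)$. Hence

$$
\|\nu''\|^2+\sum_ig_i\|\varepsilon_i\|^2\le c+ce^{-2at}\Omega.
$$

We insert these two bounds in (13) and use Young's inequality again. For some $c_1$,

$$
\dot\Omega\le-\big(\tfrac\kappa2-ce^{-2at}\big)\Omega-\tfrac{\mu_L}4\|\nu\|^2+c_1\big(\|\eta\|^2+\|\hat\xi\|^2+1\big). \tag{14}
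$$

By (12) and the boundedness of $\dot\rho_i$ and $\dot o$, there is a $c_2$ with

$$
\sum_i\|\dot\sigma_i\|^2\le c_2\big(\|\nu\|^2+\|\eta\|^2+\|\hat\xi\|^2+1\big). \tag{15}
$$

Let $S_i$ be the function of Lemma 6 for agent $i$. Apply that lemma with $\epsilon$ so small that $\epsilon c_2\le\mu_L/4$ and $1/\epsilon\ge c_1+\epsilon c_2$. This number depends on the graph, but it does not enter the protocol.

Put $Z=\Omega+\sum_iS_i$. By (14), (15) and (19), the terms in $\|\nu\|^2$ and $\|\eta\|^2$ in the bound for $\dot Z$ have nonpositive coefficients. The term in $\|\hat\xi\|^2$ is at most $\frac\kappa4\Omega+c$. Thus

$$
\dot Z\le-\big(\min\{\kappa/4,\,2\}-ce^{-2at}\big)Z+c.
$$

Since $e^{-2at}$ is integrable, $Z$ is bounded. In particular, $\hat\xi_i$, $S_i$ and $\sqrt{1+\rho_i^2}\,V_i$ are bounded.

Suppose that some $\rho_i$ is unbounded. Then the interval of existence is infinite and $\rho_i\to\infty$. The last bound forces $\hat\xi_i\to0$, so $\zeta_i=\bar C(\hat\xi_i-e_i)+\tilde\tau_i\to0$. But then $\dot\rho_i=0$ for large $t$, a contradiction.

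Hence every $\sigma_i$ is bounded. Lemma 6 then shows that all $\theta_{i,l}$ are bounded. ∎

*Proof of Theorems 1 and 2.* The closed-loop vector field is smooth in the state and affine in $w$, so maximal solutions exist and are unique. By Lemmas 3 and 4, the signals $\zeta_i$, $z_i$, $\rho_i$, $\theta_{i,l}$ and $\tilde v_i$ are bounded. The remaining states $x_{p,i}$ and $x_i$ form a linear system driven by $\tilde v_i$ and $w_i$, so they cannot escape in finite time. All solutions therefore exist on $[0,\infty)$.

Each $\rho_i$ is nondecreasing and bounded. It therefore converges, and $\varphi(\|\zeta_i\|^2)$ is integrable. By (10), $\dot\zeta_i$ is bounded, so $\varphi(\|\zeta_i\|^2)$ is uniformly continuous. Barbalat's lemma gives $\varphi(\|\zeta_i\|^2)\to0$. Hence $\|\zeta_i(t)\|^2<\delta^2/2$ for large $t$, and Problem 1 is solved.

The eigenvalues of $A_p$ are the poles of $U_0$. By Lemma 1, the unstable ones are invariant zeros, and they are critical zeros when $G=G_w$. Since $\tilde v_i$ is bounded, (9) follows.

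If the agents are minimum-phase, or if $G=G_w$ and $\mathcal Z=\emptyset$, then $A_p$ is Hurwitz. In these cases $x_{p,i}$ and $u_i$ are bounded. The relative state $\tilde x_i=\sum_j\ell_{ij}x_j$ satisfies

$$
\dot{\tilde x}_i=A_H\tilde x_i-H\zeta_i+\sum_j\ell_{ij}(Bu_j+Ew_j),
$$

so it is bounded too. ∎

## 4 Limits of collaborative protocols

We prove the converse statements for all centralized output feedbacks

$$
\dot x_c=f(t,x_c,y_1,\dots,y_N),\qquad u=g(t,x_c,y_1,\dots,y_N), \tag{16}
$$

with a fixed initial state. The controller may depend on the graph. On a given graph, this class contains every protocol allowed in Problem 1 or Problem 2.

**Theorem 3.** *Let Assumption 1 hold. Suppose that, for some $\delta>0$ and some graph with at least one edge, a controller (16) achieves δ-level coherent output synchronization. Then (6) holds. Moreover, for some initial state of the agents and some bounded disturbance, there is a solution whose input has growth rate at least $\gamma^*$.*

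Together with Theorems 1 and 2, this gives the following characterization.

**Theorem 4.** *Let Assumption 1 hold and let $\delta>0$. The following statements hold for each of Problems 1 and 2. In statements 2 and 3 the protocols may be given a prescribed common initial state.*

1. *The problem is solvable if and only if (6) holds.*
2. *Under (6), the least input growth rate that a protocol solving the problem can guarantee is $\gamma^*$.*
3. *Suppose that $(A,B,C)$ has no invariant zeros on the imaginary axis. Then the problem is solvable with bounded inputs if and only if (6) holds and $\mathcal Z=\emptyset$. In that case it is solvable with an internally bounded closed loop.*

*Proof of Theorem 4.* Statement 1 follows from Theorems 1 and 3, and statement 2 from Theorems 2 and 3. Under the hypothesis of statement 3, Lemma 1 shows that $\mathcal Z\ne\emptyset$ implies $\gamma^*>0$. Theorem 3 then rules out bounded inputs. The converse is Theorem 2. ∎

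*Proof of Theorem 3.* Fix $i$ with $\ell_{ii}>0$. Only agent $i$ will be disturbed. With $\tilde u=\sum_j\ell_{ij}u_j$, equation (4) gives

$$
M\zeta_i=G_u\tilde u+\ell_{ii}G_ww_i+Ce^{A_Ht}\sum_j\ell_{ij}x_j(0). \tag{17}
$$

Suppose that (6) fails. Then there is a row $m$ over $\mathcal S$ with $mG_u=0$ and $mG_w\ne0$. Apply $m$ to (17). Since $mM$ is stable and proper,

$$
\limsup_{t\to\infty}|(mG_ww_i)(t)|\le c\delta,
$$

with $c$ independent of $w_i$. This fails for a sufficiently large sinusoid whose frequency and direction are not annihilated by $mG_w$. Hence (6) holds.

The second assertion is trivial if $\gamma^*=0$. Let $\lambda\in\mathcal Z$ have real part $\gamma^*>0$, and suppose that the input of every solution has growth rate less than $\gamma^*$. We construct a single solution that violates Definition 1.

*A disturbance with no effect on the past output.* Take $W_a$ for $G=G_w$. By Lemma 1, there are a column $v$ of $W_a$ and a row $m$ of $G_u^\dagger$ such that $mv$ has a pole at $\lambda$, while $mG_u$ is analytic there. After multiplying $m$ by a power of $s-\lambda$, we may assume that this pole is simple.

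Write $v=G_wv_1$ with $v_1$ real rational. Choose a nonzero scalar $\vartheta\in\mathcal S$, with all finite zeros on the imaginary axis, such that $\vartheta v_1$ is strictly proper and has no imaginary poles. Let $w^*$ be the inverse Fourier transform of the restriction of $\vartheta v_1$ to the imaginary axis, and put

$$
x^*(t)=\int_{-\infty}^te^{A_H(t-t')}Ew^*(t')\,dt',\qquad y^*=Cx^*.
$$

Both $w^*$ and $x^*$ are real and bounded on $\mathbb R$, and they decay exponentially as $t\to\pm\infty$. The transform of $y^*$ is $\vartheta v$, which is stable and strictly proper. Thus $y^*(t)=0$ for $t\le0$, and $\vartheta v$ is also its Laplace transform. Since $A_H=A+HC$, we conclude that

$$
\dot x^*=Ax^*+Ew^*,\qquad Cx^*=0\qquad\text{on }(-\infty,0].
$$

*Its effect on the future output.* Take any solution on $[0,\infty)$, a time $t_0>0$ and a number $b>0$. Add $bw^*(t-t_0)$ to $w_i(t)$ for all $t\ge0$, and add $bx^*(t-t_0)$ to $x_i(t)$ for $0\le t\le t_0$. On $[0,t_0]$ the result is again a solution, with the same outputs, controller state and inputs. Extend it to $[0,\infty)$, and call the result a *modification at $t_0$*.

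Let $\Delta\zeta(t)$ and $\Delta\tilde u(t)$ be the resulting changes in $\zeta_i(t_0+t)$ and $\tilde u(t_0+t)$, for $t\ge0$. Applying (17) from time $t_0$ gives

$$
M\Delta\zeta=G_u\Delta\tilde u+b\ell_{ii}y^*.
$$

The signal $\Delta\zeta$ is bounded, and $\Delta\tilde u$ has growth rate less than $\operatorname{Re}\lambda$. Their Laplace transforms are therefore analytic near $\lambda$. Multiplying the transformed equation by $m$ and taking residues, we obtain

$$
\operatorname{Res}_\lambda\big(mM\widehat{\Delta\zeta}\big)=b\,\ell_{ii}\,\vartheta(\lambda)\operatorname{Res}_\lambda(mv).
$$

The coefficient of $b$ is nonzero. The left side is a fixed linear function of finitely many derivatives of $\widehat{\Delta\zeta}$ at $\lambda$, and

$$
\big\|\widehat{\Delta\zeta}^{(j)}(\lambda)\big\|\le j!\,(\operatorname{Re}\lambda)^{-j-1}\sup_{t\ge0}\|\Delta\zeta(t)\|.
$$

We can therefore fix $b$, independently of the solution and of $t_0$, so that every modification has $\sup_t\|\Delta\zeta(t)\|>2\delta$.

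*Iteration.* Start from any solution $\mathbf x^0$ with zero disturbance, and put $t_{-1}'=0$. Given $\mathbf x^j$, choose $t_j>t_{j-1}'+1$ such that $\|\zeta_i(t)\|\le\delta$ along $\mathbf x^j$ for all $t\ge t_j$. Let $\mathbf x^{j+1}$ be a modification at $t_j$. By the choice of $b$, there is a $t_j'>t_j$ with $\|\zeta_i(t_j')\|>\delta$ along $\mathbf x^{j+1}$.

Since $t_{j+1}-t_j>1$ and $w^*$ decays exponentially in both directions,

$$
w_i(t)=b\sum_{j\ge0}w^*(t-t_j)
$$

is bounded. On $[0,t_j]$, take $\mathbf x^j$ and add $b\sum_{l\ge j}x^*(t-t_l)$ to its component $x_i$. This series converges uniformly, and the result is a solution for the disturbance $w_i$ with the same outputs as $\mathbf x^j$.

These solutions agree on their common intervals, so they define one solution on $[0,\infty)$. Along it, $\|\zeta_i(t_j')\|>\delta$ for every $j$, and $t_j'\to\infty$. This contradicts Definition 1. ∎

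**Remark 2.** Two questions remain open here. If $\mathcal Z$ is nonempty and lies on the imaginary axis, Theorem 2 gives polynomially bounded inputs, and we do not determine when bounded inputs are possible. We also do not determine whether the common oscillator phase in Theorem 2 can always be avoided. It is not needed in Theorem 1.

## 5 Examples

### 5.1 Higher relative degree with unmatched disturbances

Let $(A,B,C)$ be a chain of $n\ge2$ integrators, with $E$ arbitrary. The noncollaborative theorem of [1] does not apply, and its collaborative design exchanges observer states. The agent is minimum-phase and right-invertible, so Theorem 1 gives an internally bounded closed loop using only the scalar measurement $\zeta_i$.

### 5.2 An unstable non-minimum-phase agent

Consider

$$
A=\begin{pmatrix}0&1&0&0\\0&0&0&0\\0&0&2&1\\0&0&0&0\end{pmatrix},\quad
B=\begin{pmatrix}0&0\\1&0\\0&1\\0&-1\end{pmatrix},\quad
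E=\begin{pmatrix}a\\0\\1\\-1\end{pmatrix},\quad
C=\begin{pmatrix}1&0&0&0\\0&0&1&0\end{pmatrix}.
$$

This agent is controllable and observable, with a pole at $2$ and an invariant zero at $1$. No theorem of [1] applies to it. Choose $H$ so that $A_H$ has two diagonal blocks equal to $\left(\begin{smallmatrix}-2&1\\-1&0\end{smallmatrix}\right)$. Then

$$
G_u=\frac1{(s+1)^2}\begin{pmatrix}1&0\\0&s-1\end{pmatrix},\qquad
G_w=\frac1{(s+1)^2}\begin{pmatrix}as\\s-1\end{pmatrix},
$$

and (6) holds.

If $a\ne0$, the disturbance is unmatched. We can take $W_a=(as,\ s-1)^{\mathsf T}/(s+1)$, because this vector vanishes neither in the closed right half plane nor at infinity. Then $X=(s+1)(as,\ 1)^{\mathsf T}$ has no finite poles, so $\mathcal Z=\emptyset$. Theorem 2 gives δ-level coherent output synchronization with an internally bounded closed loop on every graph.

If $a=0$, the disturbance is matched. Now $W_a=(0,\ 1)^{\mathsf T}$ and $X=(0,\ (s+1)^2/(s-1))^{\mathsf T}$, so $\mathcal Z=\{1\}$. The least achievable input growth rate is $1$. On any graph with an edge, no controller (16) achieves the objective with bounded inputs. For non-minimum-phase agents, matching is thus neither necessary nor sufficient for a solution with bounded inputs.

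## Appendix

The first lemma combines the estimates used in [4] for strongly connected and leader–follower graphs.

**Lemma 5.** *For every graph there are $D=\operatorname{diag}(h_1,\dots,h_N)>0$ and $\mu_L>0$ such that*

$$
\nu^{\mathsf T}DL\nu\ge\mu_L\|\nu\|^2
$$

*whenever $\nu=\Gamma Lx$ with $x\in\mathbb R^N$ and $\Gamma$ a positive diagonal matrix.*

*Proof.* Let $L_j$, $j\ge1$, be the Laplacians of the basic bi-components. Let $L_0$ be the principal submatrix of $L$ on the remaining nodes. Split $\nu$ into blocks $\nu^j$ accordingly. We use two standard facts [13]: each $L_j$ with $j\ge1$ has a positive left null vector, and the nonsingular M-matrix $L_0$ admits a positive diagonal $D_0$ with $D_0L_0+L_0^{\mathsf T}D_0>0$.

For $j\ge1$, let $(h_i)$ be that null vector and $D_j$ the corresponding diagonal matrix. With sums over the component,

$$
(\nu^j)^{\mathsf T}D_jL_j\nu^j=\tfrac12\sum_{i,l}h_ia_{il}(\nu_i-\nu_l)^2.
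$$

This form vanishes only on constant vectors. The component has no incoming edges, so $\sum_ih_i\nu_i/\Gamma_{ii}=0$. Thus $\nu^j$ lies in the closed cone $\{\min_i\nu_i\le0\le\max_i\nu_i\}$, which does not depend on $\Gamma$ and contains no nonzero constant vector. By compactness of its unit sphere, the form is at least $c_1\|\nu^j\|^2$ on this cone, for some $c_1>0$.

Let $\nu^{\rm b}$ collect the blocks with $j\ge1$, and put $D=\operatorname{diag}(\epsilon D_0,D_1,D_2,\dots)$. For constants $c_0>0$ and $c_2$ independent of $\epsilon$,

$$
\nu^{\mathsf T}DL\nu\ge c_1\|\nu^{\rm b}\|^2+\epsilon\big(c_0\|\nu^0\|^2-c_2\|\nu^0\|\,\|\nu^{\rm b}\|\big).
$$

The right side is positive definite for small $\epsilon>0$. ∎

The second lemma is a backstepping construction with nonlinear damping, as in [8]. Let $\alpha_0(\sigma)$ be smooth and put $\eta^0=0$. For $l=1,\dots,r$, define the smooth functions

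$$
\begin{aligned}
\eta^l&=\theta_l-\alpha_{l-1},\qquad b_l=1+\Big\|\frac{\partial\alpha_{l-1}}{\partial\sigma}\Big\|^2,\\
\alpha_l(\sigma,\theta_1,\dots,\theta_l)&=\sum_{j<l}\frac{\partial\alpha_{l-1}}{\partial\theta_j}\theta_{j+1}-\eta^{l-1}-\eta^l-b_l^2\|\eta^l\|^2\eta^l .
\end{aligned} \tag{18}
$$

**Lemma 6.** *Let $\sigma(t)$ be locally absolutely continuous. Let $\dot\theta_l=\theta_{l+1}$ for $l<r$ and $\dot\theta_r=\alpha_r$, and put $S=\frac12\sum_{l=1}^r\|\eta^l\|^2$. For every $\epsilon>0$ there is a constant $c_\epsilon$ such that, almost everywhere,*

$$
\dot S\le-2S-\frac1\epsilon\|\theta_1-\alpha_0(\sigma)\|^2+\epsilon\|\dot\sigma\|^2+c_\epsilon. \tag{19}
$$

*If $\sigma$ and $S$ are bounded, then so are $\theta_1,\dots,\theta_r$.*

*Proof.* With $\eta^{r+1}=0$, we have

$$
\dot\eta^l=\eta^{l+1}-\eta^{l-1}-\eta^l-b_l^2\|\eta^l\|^2\eta^l-\frac{\partial\alpha_{l-1}}{\partial\sigma}\dot\sigma.
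$$

The cross terms between consecutive $\eta^l$ cancel in $\dot S$. Writing $s_l=b_l\|\eta^l\|^2$, we obtain

$$
\dot S\le-2S+\sum_l\big(-s_l^2+\sqrt{s_l}\,\|\dot\sigma\|\big)\le-2S+\epsilon\|\dot\sigma\|^2+\sum_l\Big(-s_l^2+\frac r{4\epsilon}s_l\Big).
$$

Now add $\|\eta^1\|^2/\epsilon\le s_1/\epsilon$. Each resulting quadratic in $s_l$ is bounded above, which proves (19). The last assertion follows by induction from $\theta_l=\eta^l+\alpha_{l-1}(\sigma,\theta_1,\dots,\theta_{l-1})$. ∎

## References

[1] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2602.10523, 2026.

[2] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel, Scalable δ-level coherent state synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2308.11959.

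[3] Z. Li, G. Wen, Z. Duan and W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, *IEEE Trans. Automat. Control* 60, 2015; arXiv:1312.7377.

[4] Y. Lv, Z. Li, Z. Duan and J. Chen, Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: a sequential observer design approach, arXiv:1511.01297.

[5] Y. Lv et al., Minimal-order appointed-time unknown input observers: design and applications, arXiv:2210.02700.

[6] A. A. Stoorvogel et al., Synchronization in networks of weakly-non-minimum-phase, non-introspective agents without exchange of controller states, *Proc. American Control Conference*, 2014.

[7] A. Ilchmann and E. P. Ryan, Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise, *Automatica* 30, 1994.

[8] M. Krstić, I. Kanellakopoulos and P. V. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

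[9] B. D. O. Anderson and J. B. Moore, Time-varying feedback laws for decentralized control, *IEEE Trans. Automat. Control* 26, 1981.

[10] A. Linnemann, I. Postlethwaite and B. D. O. Anderson, Almost disturbance decoupling with stabilization by measurement feedback, *Systems Control Lett.* 12, 1989.

[11] A. B. Özgüler, Almost disturbance decoupling with internal stability: frequency domain conditions, *IEEE Trans. Automat. Control* 35, 1990.

[12] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[13] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.
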